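\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\cS{\mathcal S}
\newcommand\cR{\mathcal R}
\newcommand\cK{\mathcal K}
\newcommand\cU{\mathcal U}
\newcommand\one{\mathbf 1}
\newcommand\pre[1]{{}^{\bullet}#1}
\DeclareMathOperator{\rank}{rank}
\newtheorem{mydef}{Definition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myeg}{Example}

\title{Petri Nets with Arbitrary Rate Functions:\\
a Converse to the Deficiency Zero Product Form Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take an irreducible Markovian Petri net whose firing rates are arbitrary functions of the marking, multiplied by adjustable speeds and by fixed routing probabilities. Assume that it is stable (ergodic with finite throughputs) for some speeds. Say that it has a product form if, for a set of stable speeds of positive measure, the stationary distribution is proportional to $\Phi(x)^{-1}\prod_p u_p^{x_p}$, where only $u$ depends on the speeds. We prove that this happens if and only if the net can be translated into a weakly reversible net of deficiency zero on which the rates have the classical shape $\Psi(x-I(t))\Phi(x)$, with one $\Psi$ per connected component of the reaction graph. So this shape, and partial balance, follow from the product form. For smooth density-dependent rates and a smooth strongly convex potential, a product form up to subexponential factors already forces such a translate. We deduce that a free-choice net with a product form has the marking graph of a generalized state machine, whatever its positive rate functions. Under the infinite-server policy, pure non-weighted nets with a product form for all large initial markings are Jackson networks.
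\end{abstract}

\section*{Introduction}

Product form theorems have been discovered three times: for queueing networks, for Petri nets, and for chemical reaction networks.

\medskip

In queueing theory, the line of work goes from Jackson~\cite{jack} to Kelly~\cite{kelly} and to Whittle networks, see~\cite{serf}. The proofs share one method. The balance equations are replaced by the stronger equations of partial balance, and the rates are chosen so that these can be solved.

\medskip

For Petri nets, this method led Henderson, Lucic and Taylor~\cite{HLT} to firing rates and invariant measures of the type
\begin{equation}\label{eq:classical}
\mu_t(x)=\kappa_t\,\Psi(x-I(t))\,\Phi(x),\qquad \pi(x)=\Phi(x)^{-1}\prod_p u_p^{x_p}.
\end{equation}
Here $x$ is the marking and $I(t)$ is the input bag of the transition $t$. The second formula is useful because the constants $\kappa_t$ enter only through the vector $u$. Haddad, Moreaux, Sereno and Silva~\cite{HMSS} found a structural condition under which it holds for all the constants.

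\medskip

In chemistry, the corresponding condition is that of Horn and Feinberg~\cite{horn,fein79}: weak reversibility and deficiency zero. Its stochastic meaning was identified by Anderson, Craciun and Kurtz~\cite{ACK}. Mairesse and Nguyen~\cite{MN} showed that the two conditions coincide, and that the free-choice nets satisfying them are essentially Jackson networks. They also pointed out that the shape of the rates in \eqref{eq:classical} is artificial, having been designed for the proof. More networks have since been solved by first \emph{translating} the reactions, that is, by adding the same vector to both sides of a reaction~\cite{john,hong}.

\medskip

Could other nets, with other rate functions, have a stationary distribution of the type \eqref{eq:classical}?

\medskip

The known converse results are of two kinds. The first kind assumes more than a product form. The shape of the rates has been derived from a reversibility property by Miyazawa~\cite{miya}, from insensitivity by Bonald and Prouti\`ere~\cite{BP}, and from partial balance at the complexes by Hoessly, Wiuf and Xia~\cite[Prop.~2.3]{HWX}. The second kind restricts the model. Evans, Majumdar and Zia~\cite{EMZ} treat mass transport on a homogeneous ring. Cappelletti and Wiuf~\cite[Theorem~5.1]{CW} treat mass-action networks in which all but finitely many states lie in closed irreducible classes. They show that a common Poisson form on all these classes implies partial balance, and they remark that a full characterization seems hard.

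\medskip

In the present paper, we answer the question for arbitrary rate functions and a single initial marking. We assume irreducibility and finite throughputs. We group the transitions into servers with fixed routing probabilities, and only the speeds of the servers vary. Suppose that the stationary distribution is of the type \eqref{eq:classical}, with a fixed but unknown $\Phi$, for a set of speeds of positive measure. Then the net has a weakly reversible translate of deficiency zero, and on each connected component of this translate the rates have the shape \eqref{eq:classical} (Theorem~\ref{th:main}). So translation followed by partial balance finds every such product form. The theorem also gives a test that uses only one vector of speeds.

The proof reduces the problem to a functional equation, which is solved by a second order expansion. The same equation appears in the large-population limit. Under smoothness and convexity assumptions, we deduce that a product form up to a factor $e^{o(n)}$ already requires a translate of deficiency zero (Theorem~\ref{th:asym}).

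\medskip

We then return to classical families. A free-choice net with a product form has the marking graph of a generalized state machine, whatever its weights, its initial marking and its positive rate functions (Theorem~\ref{th:fc}). In \cite{MN} this is proved for weakly reversible non-weighted nets. Under the infinite-server policy, a pure non-weighted net with a product form for all large initial markings is a Jackson network (Theorem~\ref{th:is}).

The routing has to be independent of the marking, as Gelenbe's G-networks~\cite{gel} show. For open networks with bounded rates, adjustable Poisson arrivals at every place, and $\Phi=1$, we prove that networks with signals are the only possibility (Theorem~\ref{th:signals}).

\medskip

Two notions of product form are not treated. One holds only for exceptional values of the speeds. In the other, the local factors depend on the speeds otherwise than through $u_p^{x_p}$, as in \cite{PH}.

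\section{Model}

For $u\in(\R_+^*)^{\cP}$ and $x\in\Z^{\cP}$, we write $u^x=\prod_p u_p^{x_p}$. Inequalities and logarithms of vectors are taken coordinate by coordinate. A set is \emph{negligible} if it has Lebesgue measure zero.

\subsection{Petri nets}

\begin{mydef}[Petri net]
A \emph{Petri net} consists of non-empty finite sets $\cP$ of \emph{places} and $\cT$ of \emph{transitions}, of an \emph{input bag} $I(t)\in\N^{\cP}$ and an \emph{output bag} $O(t)\in\N^{\cP}$ for each $t\in\cT$, and of an \emph{initial marking} $M_0\in\N^{\cP}$.
\end{mydef}

Set $N_t=O(t)-I(t)$. We assume that $N_t\neq0$. The \emph{incidence matrix} $N$ has the columns $N_t$. We denote its image by $E\subset\R^{\cP}$ and its rank by $r$.

The transition $t$ is \emph{enabled} at $x$ if $x\geqslant I(t)$, and its firing leads to $x+N_t$. The \emph{marking graph} has the reachable markings as nodes and the firings as arcs, labelled by the transitions.

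\subsection{Deficiency and weak reversibility}

We need these two notions for several graphs attached to the same net.

\begin{mydef}[$\cT$-graph]
A \emph{$\cT$-graph} is a directed multigraph without isolated nodes, whose set of arcs is $\cT$, and whose nodes have \emph{positions} $c(\cdot)\in\R^{\cP}$ satisfying
\[
N_t=c(\text{head of }t)-c(\text{tail of }t).
\]
Let $A$ be its node-arc incidence matrix. The \emph{deficiency} of the graph is $\rank A-\rank N$. The graph is \emph{weakly reversible (WR)} if its connected components are strongly connected.
\end{mydef}

The basic example is the \emph{reaction graph}. Its nodes are the bags, called \emph{complexes}, and $t$ goes from $I(t)$ to $O(t)$.

The elements of $\ker A$ are the \emph{circulations}. A graph is WR if and only if it has a strictly positive circulation. Viewing $c$ as a matrix, we have $N=cA$, hence $\ker A\subset\ker N$. So the deficiency is $0$ if and only if $\ker A=\ker N$, or equivalently $A=BN$ for some matrix $B$, see \cite{MN}.

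\begin{mylem}\label{le:merge}
Let $G$ and $G'$ be $\cT$-graphs, where $G'$ is obtained by merging nodes of $G$. If $G$ is WR with deficiency $0$, then so is $G'$.
\end{mylem}

\begin{proof}
We have $\ker N=\ker A\subset\ker A'\subset\ker N$. So the two graphs have the same circulations.
\end{proof}

\subsection{Markovian Petri nets with arbitrary rate functions}

\begin{mydef}[Markovian Petri net]
A \emph{Markovian Petri net} is a Petri net together with:
\begin{itemize}
\item a partition $\cS$ of $\cT$ into \emph{servers}, the transitions of a server having the same input bag;
\item \emph{routing probabilities} $\rho_t>0$, with $\sum_{t\in s}\rho_t=1$ for each server $s$;
\item \emph{rate functions} $g_s:\N^{\cP}\to\R_+$, which vanish where the transitions of $s$ are not enabled.
\end{itemize}
Given \emph{speeds} $\kappa\in(\R_+^*)^{\cS}$, the transition $t\in s$ fires at rate $\mu_t(x)=\kappa_s\rho_tg_s(x)$.
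\end{mydef}

The usual model has one server per transition. Constant rates, mass-action rates and multi-server policies are special cases. So are capacities and inhibitor arcs, since $g_s$ may vanish at enabled markings.

Let $\cR$ be the set of markings reachable from $M_0$ by firings of positive rate. We have $\cR\subset M_0+E$. From now on, $g_s$ is set to $0$ on $\Z^{\cP}\setminus\cR$. A measure $\pi$ on $\cR$ is invariant when the functions $m_s=\kappa_sg_s\pi$ satisfy
\begin{equation}\label{eq:bal}
\forall x\in\Z^{\cP},\qquad \sum_{s\in\cS}\sum_{t\in s}\rho_t\bigl[m_s(x-N_t)-m_s(x)\bigr]=0 .
\end{equation}
We call $\kappa$ \emph{stable} if there is an invariant probability $\pi_\kappa$ for which the \emph{throughputs} $\sum_xm_s(x)$ are finite. We make two standing assumptions.
\begin{itemize}
\item[(H1)] The marking process is irreducible on $\cR$, and no $g_s$ vanishes identically.
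\item[(H2)] At least one vector of speeds is stable.
\end{itemize}
When $\cR$ is finite, (H2) follows from (H1). For a stable $\kappa$ the jump chain is positive recurrent, so the invariant measure is unique up to a constant.

\begin{mydef}[Product form]\label{de:pf}
For $\Phi:\cR\to\R_+^*$, let $\cK_\Phi$ be the set of stable $\kappa$ such that
\begin{equation}\label{eq:pf}
\pi_\kappa(x)\propto\Phi(x)^{-1}u^x\quad\text{on }\cR,\ \text{ for some }u\in(\R_+^*)^{\cP}.
\end{equation}
The net \emph{has a product form} if $\cK_\Phi$ is not negligible for some $\Phi$.
\end{mydef}

The function $\Phi$ need not factorize over the places, and $u$ may depend on $\kappa$ in any way. If $\cR\subset\{0,1\}^{\cP}$, then every positive product $\prod_pf_p(x_p)$ is of the type \eqref{eq:pf} with $\Phi=1$.

\begin{mydef}[Translate, Kelly shape]
A \emph{translate} of the net is given by a vector $C_s\in\Z^{\cP}$ for each server. The bags of $t\in s$ are replaced by $I'(t)=C_s$ and $O'(t)=C_s+N_t$.

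The rates have \emph{Kelly shape} on the translate if there are constants $\alpha_s>0$, a function $\Phi:\Z^{\cP}\to\R_+^*$, and a function $\Psi_L:\Z^{\cP}\to\R_+$ for each connected component $L$ of its reaction graph, such that
\begin{equation}\label{eq:shape}
\forall x\in\Z^{\cP},\qquad g_s(x)=\alpha_s\,\Psi_L(x-C_s)\,\Phi(x)\qquad\text{whenever }C_s\in L.
\end{equation}
\end{mydef}

The values of $\Phi$ outside $\cR$ play no role. We say that a translate is WR, or has deficiency $0$, if its reaction graph does.

We will build translates in the following way. Take a $\cT$-graph in which the transitions of a server have the same tail, and in which the nodes of a component have distinct positions. Shift the positions in each component so that they become integer and different from those of the other components. The graph is then the reaction graph of a translate.

\section{Product form results}

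\subsection{Non-linear traffic equations and the sufficient condition}

The next result is the theorem of Kelly and Feinberg, as stated in \cite{MN}. Translates are used in this way in \cite{hong}, and one function $\Psi_L$ per component is allowed in \cite{HWX}. We recall the proof because we need the continuity statement.

\begin{myprop}\label{pr:suff}
Assume that the rates have Kelly shape on a WR translate of deficiency $0$. For $t\in s$, set $k_t=\kappa_s\rho_t\alpha_s$. For every $\kappa$, the equations
\begin{equation}\label{eq:nlte}
\sum_{t:\,I'(t)=C}k_tu^{I'(t)}=\sum_{t:\,O'(t)=C}k_tu^{I'(t)}\qquad\text{for all complexes }C
\end{equation}
have a strictly positive solution $u$, and each such solution extends to a solution depending continuously on $\kappa$. The measure $\pi(x)=\Phi(x)^{-1}u^x$ is invariant and satisfies partial balance: for all $x$ and $C$,
\begin{equation}\label{eq:partial}
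\sum_{t:\,I'(t)=C}\pi(x)\mu_t(x)=\sum_{t:\,O'(t)=C}\pi(x-N_t)\mu_t(x-N_t).
\end{equation}
\end{myprop}

\begin{proof}
Replace each $u^C$ in \eqref{eq:nlte} by an unknown $v_C$. We get the balance equations of a Markov process on the reaction graph. By weak reversibility, they have a unique solution $v$ of sum $1$ on each component. It is strictly positive and continuous in $\kappa$.

A vector $u$ solves \eqref{eq:nlte} if and only if $u^C/v_C$ is constant on each component, that is, $N^T\log u=A^T\log v$. Since $A=BN$, the solutions are given by $\log u\in B^T\log v+\ker N^T$.

Multiplying \eqref{eq:nlte} by $\Psi_L(x-C)u^{x-C}$ gives \eqref{eq:partial}. Summing \eqref{eq:partial} over $C$ gives \eqref{eq:bal}.
\end{proof}

\begin{myeg}
Take $\emptyset\to p$ and $2p\to p$ with the mass-action rate functions $1$ and $x(x-1)$, on $\cR=\{1,2,\dots\}$. This net is not WR. Its rates have Kelly shape on the translate $\emptyset\rightleftarrows p$, with $\Phi(x)=x!\,(x-1)!$ on $\cR$ and $\Psi=\one_{\cR}/\Phi$.
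\end{myeg}

\subsection{The converse}

The complexes of the translate can be read from the stationary process.

\begin{mydef}[Palm graph]
Let $\kappa$ be stable. For $t\in s$, the laws of the marking just before and just after a firing of $t$ are
\[
\nu_t^-(x)=\frac{\pi_\kappa(x)g_s(x)}{\sum_z\pi_\kappa(z)g_s(z)},\qquad\nu_t^+(x)=\nu_t^-(x-N_t).
\]
The \emph{Palm graph} at $\kappa$ has these laws as nodes, equal laws being identified. The arc $t$ goes from $\nu_t^-$ to $\nu_t^+$.
\end{mydef}

This is a $\cT$-graph, the position of a law being the coordinate-wise minimum of its support.

\begin{mythm}\label{th:main}
For a Markovian Petri net satisfying (H1) and (H2), the following statements are equivalent.
\begin{itemize}
\item[(i)] The net has a product form.
\item[(ii)] The rates have Kelly shape on a WR translate of deficiency $0$.
\item[(iii)] For every stable $\kappa$, the Palm graph is WR with deficiency $0$.
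\item[(iv)] For some stable $\kappa$, the Palm graph has deficiency $0$.
\end{itemize}
Moreover, if $\cK_\Phi$ is not negligible, then (ii) holds with this $\Phi$. In that case $\cK_\Phi$ contains every stable $\kappa$, and $\pi_\kappa$ satisfies the partial balance equations \eqref{eq:partial}.
\end{mythm}

The main implication is (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is a form of the arrival theorem, compare \cite{BBS}. When $\cR$ is finite, (iv) is a finite test: solve the balance equations for $\kappa=(1,\dots,1)$, build the Palm graph, and compare two ranks. Neither $\Phi$ nor the translate has to be guessed.

The proof occupies the next three subsections. For each server, set
\[
d_s=\sum_{t\in s}\rho_tN_t,\qquad\psi_s(\xi)=\sum_{t\in s}\rho_t\bigl(e^{\xi\cdot N_t}-1\bigr).
\]
Let $D$ be the $(\cP\times\cS)$-matrix with columns $d_s$. Define $\Lambda:\R^{\cS}\to\R^{\cT}$ by $(\Lambda y)_t=\rho_ty_s$ for $t\in s$, so that $D=N\Lambda$.

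\subsection{Counting the balance equations}

The first lemma shows that the balance equations impose at least $r$ independent linear conditions on the speeds. The second will show that a product form leaves no room for more.

\begin{mylem}\label{le:flow}
Let $(m_s)_{s\in\cS}$ be absolutely summable real functions satisfying \eqref{eq:bal}. Then the vector $(\sum_xm_s(x))_s$ belongs to $\ker D$. Under (H1) and (H2), $\ker D$ contains a strictly positive vector and $\rank D=r$.
\end{mylem}

\begin{proof}
For a bounded function $f$, multiplying \eqref{eq:bal} by $f(x)$ and summing gives
\begin{equation}\label{eq:test}
\sum_x\sum_sm_s(x)\sum_{t\in s}\rho_t\bigl[f(x+N_t)-f(x)\bigr]=0.
\end{equation}
This extends to Lipschitz functions, by truncating $f$ at $\pm n$ and using dominated convergence. Linear functions give the first claim. The throughputs at a stable $\kappa$ are therefore a strictly positive vector of $\ker D$.

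Now take $m_s=\kappa_sg_s\pi_\kappa$ with $\kappa$ stable, and let $\xi$ be orthogonal to all the $d_s$. Fix a server $s_0$ and a marking $x_0$ with $m_{s_0}(x_0)>0$. Apply \eqref{eq:test} to $f(x)=|\xi\cdot(x-x_0)|$. By convexity, each inner sum is non-negative. So the one indexed by $(x_0,s_0)$ vanishes, which gives $\xi\cdot N_t=0$ for all $t\in s_0$. Hence $D$ and $N$ have the same image.
\end{proof}

\begin{mylem}\label{le:dim}
Consider countably many homogeneous linear equations in $\kappa\in\R^{\cS}$, whose coefficients are real-analytic functions of $\theta\in E$. Let $K(\theta)$ be the space of solutions. Let $\Theta\subset E$ be such that $\dim K(\theta)\leqslant|\cS|-r$ on $\Theta$. If $\bigcup_{\theta\in\Theta}K(\theta)$ is not negligible, then $\dim K(\theta)=|\cS|-r$ for all $\theta\in\Theta$.
\end{mylem}

\begin{proof}
Let $\Delta$ be a minor of order $k$ of the system, and set $W_\Delta=\{\theta:\Delta(\theta)\neq0\}$. Cramer's rule gives a smooth map $\varphi_\Delta:W_\Delta\times\R^{|\cS|-k}\to\R^{\cS}$ such that
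\[
\forall\theta\in W_\Delta,\qquad K(\theta)\subset\varphi_\Delta\bigl(\{\theta\}\times\R^{|\cS|-k}\bigr).
\]

Assume that the conclusion fails. Then some minor $\Delta_0$ of order $r+1$ is not identically zero. By analyticity, its zero set $X$ is negligible in $E$. For $\theta\notin X$, the space $K(\theta)$ lies in the image of $\varphi_{\Delta_0}$. This image is negligible, since the domain has dimension $|\cS|-1$.

For $\theta\in X\cap\Theta$, some minor $\Delta$ of order $r$ is non-zero. So $K(\theta)$ lies in $\varphi_\Delta((X\cap W_\Delta)\times\R^{|\cS|-r})$. This is the image of a negligible set by a smooth map between spaces of dimension $|\cS|$, hence it is negligible. There are countably many minors, so $\bigcup_{\Theta}K(\theta)$ is negligible, a contradiction.
\end{proof}

\subsection{A functional equation}

\begin{myprop}\label{pr:rigid}
Assume that $\rank D=r$ and that $\ker D$ contains a strictly positive vector. Let $\Omega\subset E$ be open, connected and non-empty. Let $h_s:\Omega\to\R$ be functions of class $C^2$ such that
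\begin{equation}\label{eq:fe}
\forall y\in\ker D,\ \ \forall\theta,\eta\in\Omega,\qquad\sum_sy_s\,\psi_s(\eta-\theta)\,e^{h_s(\eta)-h_s(\theta)}=0.
\end{equation}
Then there is a WR translate $(C_s)_s$ of deficiency $0$ such that, within each connected component, the functions $h_s(\theta)-\theta\cdot C_s$ differ by constants.
\end{myprop}

\begin{proof}
\emph{Step 1: the Hessians.} Fix $y\in\ker D$. Set $\eta=\theta+\varepsilon\xi$ with $\xi\in E$. The term of order $\varepsilon^2$ in \eqref{eq:fe} gives
\[
\sum_sy_s\Bigl[\frac12\sum_{t\in s}\rho_t(N_t\cdot\xi)^2+(d_s\cdot\xi)\bigl(\nabla h_s(\theta)\cdot\xi\bigr)\Bigr]=0.
\]
Let $H_s$ be the Hessian of $h_s$ at $\theta$. Define a trilinear form on $E$ by
\[
\tau(a,b,c)=\sum_sy_s\,(d_s\cdot a)\,H_s(b,c).
\]
Differentiating the previous identity with respect to $\theta$, in the direction $\zeta$, gives $\tau(\xi,\xi,\zeta)=0$. So $\tau$ is antisymmetric in its first two arguments. It is also symmetric in the last two. As in the classical proof that Euclidean Killing fields are affine, this forces $\tau=0$:
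\begin{align*}
\tau(a,b,c)&=-\tau(b,a,c)=-\tau(b,c,a)=\tau(c,b,a)\\
&=\tau(c,a,b)=-\tau(a,c,b)=-\tau(a,b,c).
\end{align*}
Since the $d_s$ belong to $E$, this means that $(y_sH_s(b,c))_s\in\ker D$ for all $b,c$.

Suppose that $y$ has minimal support among the non-zero vectors of $\ker D$. Then $(y_sH_s(b,c))_s$ is a multiple of $y$. So all the servers in the support of $y$ have the same Hessian, at every point of $\Omega$.

\medskip

\emph{Step 2: the graph.} Put two servers in the same \emph{class} if their Hessians coincide on $\Omega$. The vectors of minimal support span $\ker D$, and each is supported by one class. So $\ker D$ is spanned by vectors supported by single classes.

For a class $J$, connectedness of $\Omega$ gives a function $h_J$ and vectors $C_s\in E$ such that $h_s(\theta)-h_J(\theta)-\theta\cdot C_s$ is constant for each $s\in J$. Define a $\cT$-graph $G$ by letting the arc $t\in s$, for $s\in J$, go from the node $(J,C_s)$ to the node $(J,C_s+N_t)$. The position of a node is its second coordinate. Let $A$ be the incidence matrix of $G$.

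Let $y\in\ker D$ be supported by $J$. Dividing \eqref{eq:fe} by $e^{h_J(\eta)-h_J(\theta)}$, we get, for all small $\xi\in E$,
\[
\sum_{s\in J}\sum_{t\in s}y_s\rho_t\bigl[e^{\xi\cdot(C_s+N_t)}-e^{\xi\cdot C_s}\bigr]=0.
\]
Exponentials with distinct exponents in $E$ are linearly independent. So $\Lambda y$ is a circulation of $G$. By linearity,
\begin{equation}\label{eq:incl}
\ker D\subset\ker A\Lambda.
\end{equation}

\emph{Step 3: weak reversibility and deficiency.} By \eqref{eq:incl}, $G$ has a strictly positive circulation. So it is WR.

Let $f$ be a row vector indexed by the nodes, with $fA\Lambda=0$. For each server, the value of $f$ at the common tail of its arcs is the $\rho$-average of the values at their heads. So if $f$ is maximal on a component at some node, it is also maximal at all the successors of that node. By strong connectivity, $f$ is constant on each component, that is, $fA=0$. Therefore
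\[
\rank A=\rank A\Lambda\leqslant\rank D=r,
\]
where the inequality comes from \eqref{eq:incl}. So $G$ has deficiency $0$.

Finally, shift the components of $G$ to obtain a translate. Each component involves a single class, and the shift does not change the differences $C_s-C_{s'}$ within a component. The last claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{(i)$\Rightarrow$(ii).} Assume that $\cK_\Phi$ is not negligible. Set $a_s=g_s/\Phi$ on $\cR$ and $a_s=0$ elsewhere. For $\theta\in E$, set
\[
Z_s(\theta)=\sum_xa_s(x)e^{\theta\cdot x},\qquad\Theta=\{\theta\in E:\ Z_s(\theta)<\infty\text{ for all }s\}.
\]
Let $K(\theta)$ be the space of those $\kappa\in\R^{\cS}$ for which the functions $m_s(x)=\kappa_sa_s(x)e^{\theta\cdot x}$ satisfy \eqref{eq:bal}. Each equation in \eqref{eq:bal} has finitely many terms, so its coefficients are analytic on all of $E$.

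Let $\kappa\in\cK_\Phi$, with $u$ as in \eqref{eq:pf}. Let $\theta$ be the orthogonal projection of $\log u$ on $E$. The ratio $u^x/e^{\theta\cdot x}$ is constant on $\cR$. So $\theta\in\Theta$ and $\kappa\in K(\theta)$. Since markings are non-negative, $\Theta$ also contains the projection of every vector smaller than $\log u$. The set $\Theta$ is convex, so its interior $\Omega$ is non-empty and connected. The functions $Z_s$ are strictly positive and analytic on $\Omega$.

For $\theta\in\Theta$, Lemma~\ref{le:flow} gives
\[
K(\theta)\subset\bigl\{\kappa:\ (\kappa_sZ_s(\theta))_s\in\ker D\bigr\},
\]
and the right-hand side has dimension $|\cS|-r$. By Lemma~\ref{le:dim}, this inclusion is an equality. So for all $y\in\ker D$ and $\theta\in\Omega$, the functions
\[
m_s(x)=y_s\,a_s(x)\,e^{\theta\cdot x}/Z_s(\theta)
\]
satisfy \eqref{eq:bal}. Multiply \eqref{eq:bal} by $e^{(\eta-\theta)\cdot x}$, with $\eta\in\Omega$, and sum over $x$. We obtain \eqref{eq:fe} with $h_s=\log Z_s$.

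Proposition~\ref{pr:rigid} provides a WR translate of deficiency $0$. In each of its components $L$, the functions $Z_s(\theta)e^{-\theta\cdot C_s}$ are proportional on $\Omega$. They are the Laplace transforms of the measures $z\mapsto a_s(z+C_s)$, and these measures are carried by one and the same coset of $E$. By uniqueness of the Laplace transform, the measures are proportional. So $a_s(z+C_s)=\alpha_s\Psi_L(z)$, which is \eqref{eq:shape} with the given $\Phi$.

\medskip

\emph{(ii)$\Rightarrow$(i).} By Proposition~\ref{pr:suff} and uniqueness of the invariant measure, every stable $\kappa$ belongs to $\cK_\Phi$ and $\pi_\kappa$ satisfies \eqref{eq:partial}. It remains to find an open set of stable speeds.

Let $\kappa^0$ be stable and let $u^0$ be an associated solution of \eqref{eq:nlte}. The series
\[
\sum_{x\in\cR}\Phi(x)^{-1}u^x\Bigl(1+\sum_sg_s(x)\Bigr)
\]
converges for $u=u^0$, hence for all $u\leqslant u^0$. Set $u^1=u^0/2$ and $\kappa^1_s=\kappa^0_s\,(u^0)^{C_s}/(u^1)^{C_s}$. Then $u^1$ solves \eqref{eq:nlte} for $\kappa^1$. By continuity, every $\kappa$ close to $\kappa^1$ has a solution $u\leqslant u^0$, and is therefore stable.

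\medskip

\emph{(ii)$\Rightarrow$(iii).} Let $\kappa$ be stable and let $t$ be an arc of the component $L$. We have
\[
\nu_t^-(x)\propto\Psi_L(x-I'(t))\,u^x,\qquad\nu_t^+(x)\propto\Psi_L(x-O'(t))\,u^x.
\]
So the Palm graph is obtained by merging nodes in the reaction graph of the translate. We conclude with Lemma~\ref{le:merge}.

\medskip

\emph{(iii)$\Rightarrow$(iv)} follows from (H2).

\medskip

\emph{(iv)$\Rightarrow$(ii).} Let $y$ be the vector of throughputs at $\kappa$, and let $A$ be the incidence matrix of the Palm graph. By Lemma~\ref{le:flow}, $\Lambda y$ is a strictly positive vector of $\ker N=\ker A$. So the Palm graph is WR.

The laws in a component $L$ are shifts of one another. So there is a function $\Psi_L$ such that $\nu=\Psi_L(\cdot-c(\nu))$ for all $\nu\in L$. In particular, these laws have distinct positions. Shift the components to obtain a translate, and shift the functions $\Psi_L$ accordingly. The definition of $\nu_t^-$ is now \eqref{eq:shape}, with $\Phi=1/\pi_\kappa$ on $\cR$ and $\alpha_s=\sum_z\pi_\kappa(z)g_s(z)$. \qed

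\subsection{Asymptotic product forms}

In chemistry, populations are large and one often asks only for the exponential order of the stationary distribution. We show that this weaker requirement leads to the same structure.

Fix the bags, the servers and the routing probabilities. Assume that $r=|\cP|$, which can be arranged by dropping places whose marking is determined by the others. Let $\cU\subset(\R_+^*)^{\cP}$ be open, convex and non-empty. Let $\gamma_s:\cU\to\R_+^*$ be of class $C^2$. Let $V:\cU\to\R$ be of class $C^3$, with a positive definite Hessian.

For each $n$, we are given rate functions $g_s^n$ and a state space $\cR_n$ satisfying (H1). We assume that each point of $\cU$ is the limit of a sequence $x_n/n$ with $x_n\in\cR_n$, and that
\[
g_s^n(x)=n\gamma_s(x/n)+o(n).
\]
Here and below, the error is uniform over the $x\in\cR_n$ such that $x/n$ lies in a given compact subset of $\cU$.

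\begin{mythm}\label{th:asym}
In this setting, assume that for a non-negligible set of speeds there are a vector $u$ with $\log u\in\nabla V(\cU)$ and invariant measures $\pi_n$ such that
\[
\pi_n(x)=e^{-nV(x/n)+o(n)}\,u^x.
\]
Then the net has a WR translate of deficiency $0$, and there are constants $\alpha_s>0$ and functions $\chi_L>0$ such that
\begin{equation}\label{eq:mdd}
\forall w\in\cU,\qquad\gamma_s(w)=\alpha_s\,\chi_L(w)\,e^{C_s\cdot\nabla V(w)}\qquad\text{whenever }C_s\in L.
\end{equation}
\end{mythm}

The condition on $u$ says that $V(w)-w\cdot\log u$ has its minimum in $\cU$. Rates of the type \eqref{eq:mdd} are a form of Marcelin--De Donder kinetics~\cite{fein72}.

\begin{proof}
Fix one of these speed vectors. Set $\theta=\log u$ and $W(w)=V(w)-\theta\cdot w$. We first prove, by the standard argument for viscosity solutions, that
\begin{equation}\label{eq:hj}
\forall w\in\cU,\qquad\sum_s\kappa_s\gamma_s(w)\,\psi_s\bigl(\nabla V(w)-\theta\bigr)=0.
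\end{equation}
Fix $w\in\cU$, a closed ball in $\cU$ centered at $w$, and a sign $\varepsilon=\pm1$. Among the $x\in\cR_n$ with $x/n$ in the ball, let $x_n$ maximize
\[
\varepsilon\bigl[n^{-1}\log\pi_n(x)+W(x/n)\bigr]-|x/n-w|^2.
\]
The bracket tends to $0$ uniformly, so $x_n/n\to w$. By (H1), $-N_t$ is a sum of columns of $N$. For large $n$, all the rates are positive within any fixed distance of $x_n$, so $x_n-N_t\in\cR_n$. Comparing the values at $x_n$ and at $x_n-N_t$ gives
\[
\varepsilon\Bigl[\log\frac{\pi_n(x_n-N_t)}{\pi_n(x_n)}-N_t\cdot\nabla W(w)\Bigr]\leqslant o(1).
\]
Insert this in the balance equation at $x_n$, divided by $n\pi_n(x_n)$. The left-hand side of \eqref{eq:hj} is then non-negative by the case $\varepsilon=1$, and non-positive by the case $\varepsilon=-1$.

The map $\nabla V$ is a $C^2$-diffeomorphism from $\cU$ onto a connected open set $\Omega$. Define $h_s$ on $\Omega$ by $h_s(\nabla V(w))=\log\gamma_s(w)$. Then \eqref{eq:hj} reads
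\begin{equation}\label{eq:hj2}
\forall\eta\in\Omega,\qquad\sum_s\kappa_se^{h_s(\eta)}\psi_s(\eta-\theta)=0.
\end{equation}
If $\xi$ is orthogonal to all the $d_s$, then $\psi_s(\xi)\geqslant0$, with equality only if $\xi\cdot N_t=0$ for all $t\in s$. Taking $\eta=\theta+\xi$ with $\xi$ small shows that $\rank D=r$.

For arbitrary $\theta$, let $K(\theta)\subset\R^{\cS}$ be the space of solutions of \eqref{eq:hj2}. By continuity, it is defined by countably many values of $\eta$. For $\theta\in\Omega$ and $\kappa\in K(\theta)$, differentiating at $\eta=\theta$ gives $(\kappa_se^{h_s(\theta)})_s\in\ker D$. In particular, $\ker D$ contains a strictly positive vector. By Lemma~\ref{le:dim} with $\Theta=\Omega$, every $\kappa$ with $(\kappa_se^{h_s(\theta)})_s\in\ker D$ belongs to $K(\theta)$. This is \eqref{eq:fe}, and Proposition~\ref{pr:rigid} gives \eqref{eq:mdd}.
\end{proof}

\section{Free-choice nets, infinite servers, and Jackson networks}

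A net is \emph{non-weighted} if its bags belong to $\{0,1\}^{\cP}$. We then write $\pre t$ and $t^\bullet$ for the supports of $I(t)$ and $O(t)$. A \emph{generalized state machine (GSM)} is a non-weighted net with $|\pre t|\leqslant1$ and $|t^\bullet|\leqslant1$ for all $t$. It is shown in \cite{MN} that a GSM has deficiency $0$, and that a WR GSM with constant rates is a Jackson network.

\subsection{Free-choice Petri nets}

\begin{mydef}[Free-choice net]
A Petri net, possibly weighted, is \emph{free-choice} if any two input bags are equal or have disjoint supports.
\end{mydef}

By \emph{constant rates}, we mean one server per transition and $g_t=1$ at the markings where $t$ is enabled.

\begin{mythm}\label{th:fc}
Consider a free-choice net, bounded or not, whose marking graph is strongly connected and contains every transition. The following statements are equivalent.
\begin{itemize}
\item[(a)] The net has a product form for some choice of servers, of routing probabilities, and of rate functions that are strictly positive at the enabled markings.
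\item[(b)] The net has a product form for constant rates.
\item[(c)] An affine map induces a label-preserving isomorphism from the marking graph onto the marking graph of a WR GSM.
\end{itemize}
\end{mythm}

\begin{proof}
Clearly (b) implies (a).

Assume (c), and give constant rates to the GSM. They have Kelly shape with $\Phi=1$. Let $y$ be a strictly positive circulation of its reaction graph. For the speeds $\kappa_t=2^{|\pre t|}y_t$, the vector $u=(1/2,\dots,1/2)$ solves \eqref{eq:nlte}, so (H2) holds. By Theorem~\ref{th:main}, the GSM has a product form with $\Phi=1$. An affine change of variables preserves this form, which gives (b).

Assume (a). The support of $\nu_t^-$ is $F_t=\{x\in\cR:x\geqslant I(t)\}$. In a Palm graph, merge the laws that have the same support. We get a $\cT$-graph $G$ whose nodes are subsets of $\cR$, and in which $t$ goes from $F_t$ to $F_t+N_t$. By Theorem~\ref{th:main} and Lemma~\ref{le:merge}, $G$ is WR with deficiency $0$. In particular, every node is of the form $F_t$. Let $A$ be the incidence matrix of $G$.

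\medskip

\emph{Step 1.} Two distinct nodes come from distinct input bags, which have disjoint supports. So, for a node $F\neq F_t$,
\begin{equation}\label{eq:persist}
x\in F\cap F_t\implies x+N_t\in F.
\end{equation}
For two nodes, set $Y(F,F')=(F\cap F')-c(F)-c(F')$. This set is symmetric in $F$ and $F'$. By \eqref{eq:persist}, $Y(F,F_1)\subset Y(F,F_2)$ whenever $F_1\to F_2$ is an arc with $F_1\neq F$.

We claim that $Y(F,F_1)=Y(F,F_2)$ whenever $F_1$ and $F_2$ differ from $F$ and lie in a common component. Take a simple path from $F_1$ to $F_2$. If it avoids $F$, we get $Y(F,F_1)\subset Y(F,F_2)$ directly. Otherwise, its part from $F$ to $F_2$ avoids $F_1$, and its part from $F_1$ to $F$ avoids $F_2$. Using them in this order gives
\[
Y(F_1,F)\subset Y(F_1,F_2)\subset Y(F,F_2).
\]
Exchanging $F_1$ and $F_2$ proves the claim.

The claim can be restated as follows. For $x\in F_1$, the marking $x'=x-c(F_1)+c(F_2)$ belongs to $F_2$, and
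\begin{equation}\label{eq:move}
x\in F\iff x'\in F.
\end{equation}

\emph{Step 2.} Let $n_F(x)\in\N\cup\{\infty\}$ be the supremum of the lengths of the firing sequences from $x$ that use only arcs leaving $F$. Take $x$ and $x'$ as in \eqref{eq:move}. An arc $t$ leaving $F$ can fire at $x$ if and only if it can fire at $x'$. After this firing, $x+N_t$ is still in $F_1$ by \eqref{eq:persist}, so the argument can be repeated. Hence $n_F(x)=n_F(x')$.

Now let $x\in F$. By what precedes, $n_F(x-c(F)+c(F_1))$ takes the same value for all the nodes $F_1\neq F$ of the component of $F$. Firing an arc leaving $F$ at $x$ leads to one of these markings, so $n_F(x)$ is this value plus one. Altogether, for every transition $t$,
\begin{equation}\label{eq:count}
\forall x\in F_t,\qquad n_F(x+N_t)=n_F(x)+A_{F,t}.
\end{equation}
So $n_F$ is either finite everywhere or infinite everywhere. Since $F=\{x:n_F(x)\geqslant1\}$, the second case occurs only for $F=\cR$.

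\medskip

\emph{Step 3.} Let the nodes $F\neq\cR$ be the places of a GSM with reaction graph $G$. The node $\cR$, if present, is the empty complex. Set $n(x)=(n_F(x))_{F\neq\cR}$. The transition $t$ is enabled at $x$ if and only if it is enabled at $n(x)$ in the GSM. By \eqref{eq:count}, the map $n$ commutes with firing. So it sends the marking graph onto that of the GSM started from $n(M_0)$. It is affine because $A=BN$.

It remains to show that $n$ is injective. Assume $n(x)=n(x')$, and let $z\in\N^{\cT}$ count the firings along a path from $x$ to $x'$. All the coordinates of $Az$ vanish, except possibly the one indexed by $\cR$. Their sum is $0$, so $Az=0$. Hence $x'-x=Nz=0$.
\end{proof}

\begin{myeg}
Consider the net
\[
p_1\to p_2+p_4,\qquad p_2\to p_3,\qquad p_3+p_4\to p_1,
\]
with $M_0=(1,1,0,0)$. It has five reachable markings, and $\ker N$ is spanned by $(1,1,1)$. If it had a product form, the GSM built above would be a closed cycle of three places. Such a cycle with $k$ tokens has $(k+1)(k+2)/2\neq5$ markings. So no positive rate functions give this net a product form.

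In the arXiv version of \cite{MN}, this net is presented as having a product form, with $\pi(x)\propto\kappa_1^{-x_1}\kappa_2^{-x_2}\kappa_3^{-x_3}$ for constant rates. That measure is not invariant: at $M_0$, the outflow is $1/\kappa_1+1/\kappa_2$ and the inflow is $1/\kappa_2$.
\end{myeg}

\begin{myeg}
Statement (c) does not require the net itself to be WR. Take a ring of three queues of capacity $b$, with $p_i$ for the customers and $q_i$ for the free slots. The transitions are $p_i+q_{i+1}\to q_i+p_{i+1}$ for $i\in\Z/3\Z$, and this net is not WR. If the total number of free slots is between $1$ and $b$, the places $p_i$ never prevent a firing. The projection on the places $q_i$ is then an isomorphism onto a state machine. This is the duality of Gordon and Newell~\cite{GN}.
\end{myeg}

\subsection{The infinite-server policy}

A non-weighted net is \emph{pure} if $\pre t\cap t^\bullet=\emptyset$ for all $t$. Under the \emph{infinite-server policy}, each transition is a server and $g_t(x)=\min_{p\in\pre t}x_p$, with $g_t=1$ if $\pre t=\emptyset$. This policy differs from mass action as soon as a transition has two input places.

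\begin{mythm}\label{th:is}
Consider a pure non-weighted net under the infinite-server policy. Assume that it satisfies (H1) and has a product form for every initial marking whose coordinates are all large enough. Then the net is free-choice. For each of these initial markings, the marking process is a Jackson network of infinite-server queues, up to an affine change of variables.
\end{mythm}

\begin{proof}
Fix a total order on $\cP$. Let $m(t)$ be the first place of $\pre t$, and set $\ell_t(x)=x_{m(t)}$. If $\pre t=\emptyset$, set $\ell_t=1$. For each $(t,t^+,v,v^+)\in\cT^4$, consider the equation in $x$
\begin{equation}\label{eq:square}
\frac{\ell_{t^+}(x+N_t)\,\ell_{v^+}(x+N_t+N_v)}{\ell_t(x)\,\ell_v(x+N_t)}
=\frac{\ell_{v^+}(x+N_v)\,\ell_{t^+}(x+N_t+N_v)}{\ell_v(x)\,\ell_t(x+N_v)}.
\end{equation}
Consider the markings whose coordinates are large and increase along the order with gaps of at least $5$. No non-zero polynomial vanishes on all of them. So we can choose $M_0$ among them in such a way that it satisfies only those equations \eqref{eq:square} that hold identically. Within two firings of $M_0$, we have $g_t=\ell_t>0$ for all $t$.

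Apply Theorem~\ref{th:main} with this $M_0$. Call $t^+$ a successor of $t$ if $I'(t^+)=O'(t)$ in the translate. Every transition has a successor, by weak reversibility. By \eqref{eq:shape}, if $t$ is enabled at $x\in\cR$, then
\[
\frac{\Phi(x+N_t)}{\Phi(x)}=\frac{\alpha_t}{\alpha_{t^+}}\,\frac{g_{t^+}(x+N_t)}{g_t(x)}.
\]
Compute $\Phi(M_0+N_t+N_v)/\Phi(M_0)$ by firing $t$ and $v$ in both orders. The constants cancel, and we get \eqref{eq:square} at $M_0$, for any successors $t^+$ and $v^+$. So \eqref{eq:square} holds identically.

Fix a place $p$. Let $e_t=1$ if $m(t)=p$, and $e_t=0$ otherwise. Take logarithms in \eqref{eq:square} and let $x_p\to\infty$. The terms in $1/x_p$ give
\begin{equation}\label{eq:prop}
(e_{v^+}-e_v)\,N_{p,t}=(e_{t^+}-e_t)\,N_{p,v}.
\end{equation}
Assume $m(t)=p$. Then $N_{p,t}=-1$, since the net is pure. If $e_{t^+}=1$, then \eqref{eq:prop} gives $e_{v^+}=e_v$ for every $v$ and every successor $v^+$. All the transitions on a circuit of the translate through $t$ would then remove a token from $p$. This is impossible, since their vectors $N_v$ sum to $0$. So $e_{t^+}=0$, and \eqref{eq:prop} becomes $e_{v^+}-e_v=N_{p,v}$. In particular, $m(v)=p$ for every $v$ such that $p\in\pre v$.

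This holds for every order on $\cP$. If the net were not free-choice, there would be transitions $t,v$ and places $p\in\pre t\cap\pre v$ and $q\in\pre v\setminus\pre t$. An order starting with $q$ and then $p$ would give $m(t)=p$ and $m(v)=q$, a contradiction.

So Theorem~\ref{th:fc} applies, and we use the notation of its proof. Assume $\pre t\neq\emptyset$. Firing $t$ repeatedly disables it in the end, and disables no transition with another input bag. So the arcs leaving $F_t$ are exactly the transitions with input bag $I(t)$. By purity, $n_{F_t}(x)=\min_{p\in\pre t}x_p$. In the GSM, $t$ thus fires at rate $\kappa_t$ times the number of tokens in its input place. If $\pre t=\emptyset$, it fires at rate $\kappa_t$ and is a Poisson arrival stream.
\end{proof}

\section{Marking-dependent routing and G-networks}

So far, the displacement caused by a server has had a law independent of the marking. G-networks~\cite{gel} violate this assumption, and they have a geometric product form without partial balance. We show that they are the only such networks when every place has adjustable Poisson arrivals. In this section, $e_p$ denotes the unit vector of the place $p$.

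\begin{mydef}[Stream of signals]
Signals arrive according to a Poisson process and act instantaneously. The \emph{stage} of a signal is the vector $k\in\N^{\cP}$ of the tokens it has removed so far, initially $0$. With probabilities depending only on $k$, the signal does one of the following:
\begin{itemize}
\item it stops;
\item it adds one token to a place $p$, and stops;
\item it visits a place $p$, stops if $p$ is empty, and otherwise removes one token and continues from stage $k+e_p$.
\end{itemize}
\end{mydef}

This covers exponential servers with Bernoulli routing, negative customers, triggers and batch removals. It is a case of the string transitions of Serfozo and Yang~\cite{SY}.

\begin{mythm}\label{th:signals}
Let $Q=(q(x,x'))$ be a Markov generator on $\N^{\cP}$ with bounded diagonal. Add a Poisson stream of tokens of rate $\lambda_p$ at each place $p$. Assume that, for a non-negligible set of $\lambda\in(\R_+^*)^{\cP}$, the resulting process has an invariant measure $u^x$ with $u\in(0,1)^{\cP}$. Then $Q$ is the generator of a stream of signals.
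\end{mythm}

\begin{proof}
The power series $f_x(u)=\sum_{x'}u^{x'}q(x',x)$ converge on $(-1,1)^{\cP}$. The balance equation at $x$ is
\begin{equation}\label{eq:gbal}
f_x(u)=\sum_p\lambda_p\bigl(u^x-u^{x-e_p}\one_{\{x_p\geqslant1\}}\bigr).
\end{equation}
The equations at $0$ and $e_p$ give $\lambda_p=u_pf_0(u)-f_{e_p}(u)$. Write this series as $\sum_k\beta_{k,p}u^k$, with $\beta_{k,p}=0$ for $k\notin\N^{\cP}$.

Since $\lambda$ is a smooth function of $u$, the vectors $u$ that occur form a non-negligible set. So \eqref{eq:gbal}, with $\lambda_p$ replaced by its series, holds identically. Comparing coefficients gives, for $x$ and $x+k$ in $\N^{\cP}$,
\begin{equation}\label{eq:q}
q(x+k,x)=\sum_p\beta_{k,p}-\sum_p\beta_{k+e_p,p}\one_{\{x_p\geqslant1\}}.
\end{equation}

Write $\beta=\beta^+-\beta^-$ for the positive and negative parts. If $j\in\N^{\cP}$ and $j_p=0$, then \eqref{eq:q} gives $q(j,e_p)=-\beta_{j,p}$, so $\beta^+_{j,p}=0$. If $k\in\N^{\cP}\setminus\{0\}$, choose $x$ whose support is $\{p:\beta_{k+e_p,p}>0\}$. Then \eqref{eq:q} gives
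\[
\sigma_k:=\sum_p\beta_{k,p}-\sum_p\beta^+_{k+e_p,p}\geqslant0.
\]
Set $\sigma_0=0$ and $\omega_k=\sigma_k+\sum_p\beta^-_{k,p}+\sum_p\beta^+_{k+e_p,p}$. For $k\neq0$ we have $\omega_k=\sum_p\beta^+_{k,p}$.

Let signals arrive at rate $\omega_0$. At a stage $k$ with $\omega_k>0$, a signal stops, adds a token to $p$, or visits $p$, with the respective probabilities $\sigma_k/\omega_k$, $\beta^-_{k,p}/\omega_k$ and $\beta^+_{k+e_p,p}/\omega_k$. By induction on $k$, when the marking is at least $k$, signals reach stage $k$ at rate $\omega_k$. So, for $k\in\N^{\cP}\setminus\{0\}$, they move the marking from $x+k$ to $x$ at rate
\[
\sigma_k+\sum_p\beta^+_{k+e_p,p}\one_{\{x_p=0\}}+\sum_p\beta^-_{k+e_p,p}\one_{\{x_p\geqslant1\}}.
\]
If $k=j-e_p$ with $j\in\N^{\cP}$ and $j_p=0$, the rate is $\beta^-_{j,p}$. For every other $k\neq0$, it is $0$. In all three cases the rate agrees with \eqref{eq:q}.
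\end{proof}

\begin{thebibliography}{99}

\bibitem{ACK} D.~F. Anderson, G.~Craciun and T.~G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. \emph{Bull. Math. Biol.} 72, 2010.

\bibitem{BBS} G.~Balbo, S.~C. Bruell and M.~Sereno. Arrival theorems for product-form stochastic Petri nets. \emph{Proc. ACM Sigmetrics}, 1994.

\bibitem{BP} T.~Bonald and A.~Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Performance Evaluation} 49, 2002.

\bibitem{CW} D.~Cappelletti and C.~Wiuf. Product-form Poisson-like distributions and complex balanced reaction systems. \emph{SIAM J. Appl. Math.} 76, 2016. Numbering as in arXiv:1507.02195.

\bibitem{EMZ} M.~R. Evans, S.~N. Majumdar and R.~K.~P. Zia. Factorized steady states in mass transport models. \emph{J. Phys. A} 37, 2004.

\bibitem{fein72} M.~Feinberg. On chemical kinetics of a certain class. \emph{Arch. Rational Mech. Anal.} 46, 1972.

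\bibitem{fein79} M.~Feinberg. \emph{Lectures on Chemical Reaction Networks}. University of Wisconsin, 1979.

\bibitem{gel} E.~Gelenbe. G-networks with signals and batch removal. \emph{Probab. Engrg. Inform. Sci.} 7, 1993.

\bibitem{GN} W.~J. Gordon and G.~F. Newell. Cyclic queuing systems with restricted length queues. \emph{Oper. Res.} 15, 1967.

\bibitem{HMSS} S.~Haddad, P.~Moreaux, M.~Sereno and M.~Silva. Product-form and stochastic Petri nets: a structural approach. \emph{Performance Evaluation} 59, 2005.

\bibitem{HLT} W.~Henderson, D.~Lucic and P.~G. Taylor. A net level performance analysis of stochastic Petri nets. \emph{J. Austral. Math. Soc. Ser. B} 31, 1989.

\bibitem{HWX} L.~Hoessly, C.~Wiuf and P.~Xia. Complex balanced distributions and reaction graphs. arXiv:2301.04091.

\bibitem{hong} H.~Hong, J.~Kim, M.~Ali Al-Radhawi, E.~D. Sontag and J.~K. Kim. Derivation of stationary distributions of stochastic chemical reaction networks via network translation. \emph{Communications Biology} 4, 2021.

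\bibitem{horn} F.~Horn. Necessary and sufficient conditions for complex balancing in chemical kinetics. \emph{Arch. Rational Mech. Anal.} 49, 1972.

\bibitem{jack} J.~R. Jackson. Networks of waiting lines. \emph{Oper. Res.} 5, 1957.

\bibitem{john} M.~D. Johnston. Translated chemical reaction networks. \emph{Bull. Math. Biol.} 76, 2014.

\bibitem{kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{MN} J.~Mairesse and H.-T. Nguyen. Deficiency zero Petri nets and product form. \emph{Fundamenta Informaticae} 105, 2010. arXiv:0905.3158.

\bibitem{miya} M.~Miyazawa. Structure-reversibility and departure functions of queueing networks with batch movements and state dependent routing. \emph{Queueing Systems} 25, 1997.

\bibitem{PH} B.~Pascual-Escudero and L.~Hoessly. An algebraic approach to product-form stationary distributions for some reaction networks. arXiv:2012.03227.

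\bibitem{serf} R.~Serfozo. \emph{Introduction to Stochastic Networks}. Springer, 1999.

\bibitem{SY} R.~Serfozo and B.~Yang. Markov network processes with string transitions. \emph{Ann. Appl. Probab.} 8, 1998.

\end{thebibliography}
\end{document}
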